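# Parallel Deflation Computes $K$ Principal Components in $\widetilde O(1/\gamma)$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the parallel deflation algorithm of Liao, Su and Kyrillidis, $K$ workers compute the top $K$ eigenvectors of a covariance matrix together, each deflating with the unfinished estimates of its predecessors. Their convergence theorem assumes a globally contracting local solver and requires at least order $K^3$ rounds, so it does not show that parallelism saves time. We prove that it does. Suppose each worker takes one power step per round from a slightly perturbed warm start, and let $\gamma$ be the smallest relative eigengap. From any initialization, with high probability, all $K$ eigenvectors reach accuracy $\varepsilon$ within $\widetilde O(1/\gamma)+\gamma^{-1}\log(1/\varepsilon)$ rounds. No contraction assumption is needed, and $K$, the dimension and the condition number enter only through logarithms. For equal relative gaps, the earlier bound is at least of order $K^3/\gamma$, and sequential deflation takes order $K/\gamma$ power steps.

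## 1 Introduction

Principal Component Analysis (PCA) of a large dataset can be distributed by dividing either the data or the components among workers. The second, model-parallel, design was popularized by EigenGame [3, 4]. Its difficulty is that the $k$th component is defined in terms of the first $k-1$. Worker $k$ must therefore aim at a target that moves until its predecessors finish.

Liao, Su and Kyrillidis [1] proposed *parallel deflation* for this setting and proved that it converges. Their analysis credits worker $k$ with progress only after workers $1,\dots,k-1$ are accurate, so the waiting times add up. Their experiments suggest that early work is useful, but the theorem leaves the motivating question open: *are $K$ workers provably faster than one worker who computes the components in turn?*

**Our approach and contributions.** We keep the outer algorithm of [1] and take its local solver to be one power step with a tiny random perturbation. We then strengthen the main theorem of [1] in three ways.

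- **Burn-in.** We reduce the burn-in from at least order $K^3/\gamma$, for equal relative gaps, to $\widetilde O(1/\gamma)$. On clustered and power-law spectra this is a $K$-fold speedup over sequential deflation, up to logarithms. We know of no earlier proof of such a speedup.
- **Rate.** After the burn-in, the error of worker $k$ decays at rate $\max\{1/2,\max_{j\le k}\lambda_{j+1}/\lambda_j\}$, with no polynomial prefactor. For equal gaps this replaces $1-\gamma/k$ by $1-\gamma$.
- **Hypotheses.** We do not assume that the solver contracts, a property that power iteration lacks. The initial vectors are arbitrary, and there is no step size, shift or orthogonalization.

### 1.1 Related Works

**Sequential deflation.** Deflation is due to Hotelling [7]. Its error propagation is studied in [8], and gap-free guarantees for projection deflation are given in [9, 10]. These methods finish one component before starting the next.

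**Block approaches.** Subspace iteration needs $\widetilde O(1/\gamma)$ block products [11]. Krylov and momentum methods need $\widetilde O(1/\sqrt\gamma)$ [12, 13]. They orthogonalize the block jointly. We do not improve their bounds, but show that the first is attained by workers who only deflate and normalize.

**Model-parallel approaches.** The finite-time analysis of EigenGame [3] concerns sequential play, and the guarantee for simultaneous play in [4] is asymptotic. For a related triangular gradient iteration, Gao, Li and Lu prove a local linear rate [5] and global convergence without a rate [6]. The closest work is [1]. AdaPaD [2] carries it over to low-rank regression, keeping the contraction assumption and the recursion for the rates.

**Proof techniques.** Small perturbations are a standard way to leave unstable equilibria [14]. Monotone indefinite quadratic forms are a standard tool for matrix products [15]. The last step of our band analysis uses the tangent recursion of the noisy power method [11]. Our main new ingredient is a resolvent inequality for simultaneously moving deflation vectors (Lemma 5).

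## 2 Problem statement and background

Let $\Sigma\in\mathbb R^{d\times d}$, $d\ge3$, be positive semidefinite with orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$. We assume $\lambda_1>\dots>\lambda_K>\lambda_{K+1}$ and write
$$
\gamma_k=\min\Big\{\frac12,\,1-\frac{\lambda_{k+1}}{\lambda_k}\Big\},\qquad \gamma=\min_{k\le K}\gamma_k,\qquad \kappa=\frac{\lambda_1}{\lambda_K},\qquad h=1+\lceil\log_2K\rceil .
$$
Norms are Euclidean or spectral, and $\operatorname{dist}(v,u)=\min_\pm\|v\pm u\|$. The notation $\widetilde O$ hides powers of $\log(d\kappa/(\gamma\delta))$, where $\delta$ is the failure probability.

**Sequential deflation.** The vector $u_k$ is the top eigenvector of $\Sigma_k^\star=\sum_{i\ge k}\lambda_iu_iu_i^\top$. Power iteration from a random start spends order $1/\gamma_k$ steps on this matrix, up to logarithms. The sequential benchmark is therefore $\sum_{k\le K}1/\gamma_k$.

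**The existing guarantee.** Assumption 1 of [1] asks that the local solver shrink the distance to the top eigenvector of its input from every starting point. Let $\mathcal F_k<1$ be the resulting factor for worker $k$. Theorem 2 of [1] bounds that worker's error at round $t\ge s_k-1$ by $6(t-s_k+2)m_k^{t-s_k+1}$. Here $m_1=\mathcal F_1$, and the rates and starting rounds satisfy
$$
m_k=\max\Big\{\mathcal F_k,\ \frac1k+\frac{k-1}{k}m_{k-1}\Big\},\qquad s_{k+1}\ge s_k+\frac{km_k+1}{1-m_k}.
$$
Since $k(1-m_k)$ is nonincreasing and $km_k+1\ge k$, these conditions force
$$
1-m_k\le\frac{1-\mathcal F_1}{k},\qquad s_K\ge\frac{1}{1-\mathcal F_1}\sum_{k<K}k^2. \tag{1}
$$
Power iteration does not satisfy the assumption, since it never leaves a non-leading eigenvector. For comparisons we grant it the local factor $\mathcal F_1=\lambda_2/\lambda_1$ of one step. Taking $T$ steps per round multiplies $1-\mathcal F_1$ by at most $T$, so it does not lower the number of consecutive steps implied by (1).

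## 3 Parallel Deflation with a Perturbed Power Step

**Definition 1 (Perturbed power step).** For $\xi$ uniform on the unit sphere, let
$$
\texttt{Top1}_\sigma(S,v)=\frac{S(v+\sigma\xi)}{\|S(v+\sigma\xi)\|}.
$$

The following is Algorithm 1 of [1] with this local solver.

> **Algorithm 1.** Start from unit vectors $v_{1,0},\dots,v_{K,0}$. For $t=0,1,\dots$, all workers $k$ act in parallel.
>
> 1. If $k>t+1$, keep $v_{k,t+1}=v_{k,t}$.
> 2. Otherwise, form $S_{k,t}=\Sigma-\sum_{j<k}\rho_{j,t}v_{j,t}v_{j,t}^\top$, where $\rho_{j,t}=v_{j,t}^\top\Sigma v_{j,t}$. Broadcast $v_{k,t+1}=\texttt{Top1}_{\sigma_t}(S_{k,t},v_{k,t})$, using a fresh random vector $\xi_{k,t}$.

We write $D_{k,t}=\|S_{k,t}(v_{k,t}+\sigma_t\xi_{k,t})\|$ for the normalizing factor. By interlacing, $S_{k,t}$ has an eigenvalue of at least $\lambda_k>0$. Hence $D_{k,t}>0$ almost surely when $\sigma_t>0$.

**Cost per round.** If each worker also broadcasts its scalar $\rho_{k,t}$, a round costs it two products with $\Sigma$ and $O(Kd)$ further operations.

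## 4 Convergence Guarantee for the Parallel Deflation Algorithm

Let $c$ be the small constant in the theorem below. Partition $\{1,\dots,K\}$ greedily into *bands*. A band begins at the first unassigned index $i$ and contains every $k\in[i,K]$ with $\lambda_k\ge(1-c^4/h^2)\lambda_i$. There are $O(h^2\log(2\kappa))$ bands, and the algorithm does not need to know them. Put
$$
\gamma_I=\min_{k\in I}\gamma_k,\qquad \Gamma=\sum_{\text{bands }I}\frac1{\gamma_I}.
$$

**Theorem 1.** *There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $\delta\in(0,1)$,*
$$
0<\sigma\le\Big(\frac{c\gamma}{dh\kappa}\Big)^{20},\qquad s=\Big\lceil C\,(Kh^2+h\Gamma)\log\frac1{\sigma\delta}\Big\rceil,\qquad s\le s'\le\infty .
$$
*Run Algorithm 1 from arbitrary unit vectors, with $\sigma_t=\sigma$ for $t<s'$ and $\sigma_t=0$ for $t\ge s'$. With probability at least $1-\delta$, for all $k\le K$ and $t\ge s$,*
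$$
\operatorname{dist}(v_{k,t},u_k)\le\sqrt\sigma\; r_k^{\max\{t-s',\,0\}},\qquad r_k=1-\min_{j\le k}\gamma_j .
$$

The burn-in thus pays one inverse gap per band, where sequential deflation pays one per eigenvalue. We have $K\le1+\gamma^{-1}\log\kappa$ and $\Gamma=O(h^2\log(2\kappa)/\gamma)$. With $s'=s$ and the largest permitted $\sigma$, all workers therefore reach accuracy $\varepsilon$ within
$$
O\Big(\frac1\gamma\,\log^3(2K)\,\log(2\kappa)\,\log\frac{d\kappa}{\gamma\delta}\Big)+\frac1\gamma\log\frac1\varepsilon \tag{2}
$$
rounds.

**Remark 1.** Worker 1 runs power iteration on $\Sigma$, which can take order $\gamma_1^{-1}\log(1/\varepsilon)$ rounds. So (2) is worst-case optimal for this algorithm, up to logarithms. Moreover, $K$ and $\Gamma$ are both at most $\sum_k1/\gamma_k$, so $s=\widetilde O(\sum_k1/\gamma_k)$ on every spectrum for this choice of $\sigma$.

**Remark 2.** The workers need not know $s$. If also $\sigma\le\varepsilon^2$, they can leave the perturbation on and remain $\varepsilon$-accurate forever. Some perturbation is necessary for a guarantee from arbitrary initial vectors, because a wrongly ordered list of eigenvectors is a fixed point when $\sigma_t=0$.

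**Sketch of Proof.** We treat the bands in order. Scale the top eigenvalue of the current band to $1$, and let $A$ be $\Sigma$ with the earlier bands removed. Let $V_j$ hold the first $j$ iterates of the band. We say that $V_j$ *clears* a level $\mu$ if
$$
V_j^\top(A-\mu I)^{-1}V_j\succeq I .
$$
This can hold long before any column is near its own eigenvector.

One inequality for this resolvent form gives three facts.

1. A cleared level stays cleared.
2. The unnormalized iterate of worker $j$ grows essentially at the rate of its own eigenvalue $\alpha_j$, even while its predecessors move.
3. Once $V_{j-1}$ clears $\mu$, $V_j$ clears it within $\widetilde O(1/(\alpha_j-\mu))$ rounds.

We first apply these facts to levels just below the band. This makes the iterates nearly orthonormal at a polylogarithmic cost per worker. We then take $\mu$ just above $\alpha_{k+1}$. Worker $j\le k$ lies $k-j+1$ gaps above this level, so the waiting times form a harmonic sum:
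$$
\sum_{j\le k}\frac{\widetilde O(1)}{(k-j+1)\gamma}=\widetilde O(1/\gamma).
$$
These levels are cleared concurrently for all $k$, and together they force each worker toward its own eigenvector. Appendix A gives the full proof.

## 5 Examples

We report no experiments, but evaluate the bounds on two spectra. Logarithms are omitted. The second spectrum is used in the experiments of [1].

| Spectrum | Burn-in of [1], by (1) | Sequential deflation | Theorem 1 |
|---|---|---|---|
| $\lambda_k=(1-\gamma)^k$, $K\gamma\le1$ | at least $K^3/\gamma$ | $K/\gamma$ | $1/\gamma$ |
| $\lambda_k=k^{-1/2}$ | at least $K^3$ | $K^2$ | $K$ |

For their other synthetic spectrum, $\lambda_k=1.1^{-k}$, the gaps are constant and $\log\kappa$ is of order $K$. Theorem 1 then gives a burn-in of $K^2$, up to logarithms in $d$ and $1/\delta$. This improves on (1), but shows no speedup over sequential deflation.

## 6 Conclusion

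With one perturbed power step per round, parallel deflation converges globally and matches the iteration count of subspace iteration up to logarithms. Our theorem concerns this concrete solver in exact arithmetic, rather than every solver allowed by the assumption of [1]. We have not optimized the logarithms or the exponent $20$. It remains open whether the same bound holds with random initialization alone, and how it extends to several local steps, delays or mini-batches.

## A Missing Proofs from Section 4

We use three classical tools.

**Fact 1 (Triangular truncation; cf. [16]).** *If $X$ is $j\times j$ with $j\le K$, its strictly upper triangular part has norm at most $h\|X\|$.*

Indeed, recursive halving writes this part as a sum of $\lceil\log_2j\rceil$ matrices, each consisting of submatrices of $X$ on disjoint rows and columns.

**Fact 2 (A variant of Boole's identity; cf. [17]).** *If $0\preceq A\preceq I$ and $\|y\|=1$, then $y^\top Ay$ is the Lebesgue measure of $\{\mu\in(0,1):y^\top(A-\mu I)^{-1}y>0\}$.*

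To see this, write the function as $\sum_ip_i/(\beta_i-\mu)$ with $\beta_1<\beta_2<\cdots$, $p_i>0$ and $\sum p_i=1$. It increases between poles and has one zero $z_i$ in each $(\beta_i,\beta_{i+1})$. In $(0,1)$ it is positive exactly on $(0,\beta_1)$ and the intervals $(z_i,\beta_{i+1})$. Their total length is $\sum\beta_i-\sum z_i$. This equals $\sum p_i\beta_i$ by Vieta's formula for the polynomial $\sum_ip_i\prod_{l\ne i}(\mu-\beta_l)$.

**Fact 3 (Haynsworth [18]).** *The number of positive eigenvalues of a symmetric matrix is that of an invertible principal block plus that of its Schur complement.*

**Conventions.** Set
$$
g=\frac ch,\quad \nu=(cg)^2,\quad P=\frac{d\kappa}{g\gamma},\quad \omega=P^{-12},\quad \zeta=P^{-16},\quad \Lambda=\log\frac1{\sigma\delta}.
$$
Thus $\sigma\le P^{-20}$, and bands have relative width $\nu$.

Below, $O(x)$ is a scalar, vector or matrix of norm at most an absolute constant times $x$. These constants do not depend on $c$. We fix $c$ last, small enough for finitely many inequalities such as $O(cg)\le g$ and $O(g)\le1/4$. In particular,
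$$
K\kappa\le g\gamma P,\qquad \max\{6d\omega,\kappa\omega^2\}\le\min\{\nu,\gamma/10\},\qquad e^{-\Lambda}\le\sigma\le\zeta\le g\omega .
$$
We will take $C=O(1)/c^4$, which gives $s\le\Lambda P^5\le e^\Lambda$. Only times $t\ge K$ are considered, so every worker is active. A superscript $+$ denotes the next round.

### A.1 Proof of Theorem 1

Let $v_k^\downarrow$ and $v_k^\uparrow$ be the projections of $v_k$ onto $\operatorname{span}(u_i:i>k)$ and $\operatorname{span}(u_i:i<k)$. Define
$$
e_{k,t}=\max\{\|v_{k,t}^\downarrow\|,\ \|v_{k,t}^\uparrow\|/P\},\qquad E_{k,t}=\max_{j\le k}e_{j,t},\qquad E_{0,t}=0 .
$$
Then $\operatorname{dist}(v_{k,t},u_k)\le2Pe_{k,t}$. The first lemma, proved in Appendix A.2, describes the iteration near the solution.

**Lemma 1.** *We have $\|S_{k,t}-\Sigma_k^\star\|=O(K\lambda_1PE_{k-1,t})$ and*
$$
e_{k,t+1}\le(1-\gamma_k)E_{k,t}+\gamma\big(P^3E_{k,t}^2+P\sigma_t\big).
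$$

Next, realize the perturbations as $\xi_{k,t}=W_{k,t}v_{k,t}$, where the $W_{k,t}$ are independent Haar orthogonal matrices. This does not change the law of the iterates. Define
$$
\widetilde S_{k,i}=S_{k,i}(I+\sigma W_{k,i}),\qquad M_k(t,n)=\widetilde S_{k,t+n-1}\cdots\widetilde S_{k,t+1}S_{k,t}.
$$
Randomness enters only through the next lemma, proved in Appendix A.3.

**Lemma 2.** *With probability at least $1-\delta$, for all $k\le K$ and $K\le t<t+n\le s$,*
$$
\prod_{i=t}^{t+n-1}D_{k,i}\ge e^{-5\Lambda}\|M_k(t,n)\|.
$$

We work on this event from now on. The main step, proved in Appendix A.4, handles a whole band.

**Lemma 3.** *There is an absolute constant $C_1$, independent of $c$, such that the following holds. Let $I=\{a+1,\dots,a+m\}$ be a band, and let*
$$
K\le t_0,\qquad t_1=t_0+C_1\Lambda(m/\nu+h/\gamma_I)\le s .
$$
*If $E_{a,t}\le3P\sigma$ for all $t\ge t_0$, then $E_{a+m,t}\le P^{-4}$ for some $t\in[t_0,t_1]$.*

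Whenever $E_{k,t}\le P^{-4}$, Lemma 1 gives
$$
e_{k,t+1}\le(1-\gamma_k/2)E_{k,t}+\gamma P\sigma_t. \tag{3}
$$
Hence each of the bounds $E_{k,t}\le P^{-4}$ and $E_{k,t}\le3P\sigma$ persists once it holds.

We induct over the bands, starting with $a=0$ and $t_0=K$. After the time supplied by Lemma 3, inequality (3) yields
$$
E_{a+m,t+1}\le\max\{3P\sigma,\ (1-\gamma_I/2)E_{a+m,t}+\gamma_IP\sigma\}.
$$
So $E_{a+m,t}\le3P\sigma$ after $O(\Lambda/\gamma_I)$ further rounds, which is the hypothesis for the next band. The total time is $O(\Lambda(K/\nu+h\Gamma))$, and this is at most $s$ for a suitable $C=O(1)/c^4$. Therefore $E_{K,t}\le3P\sigma$ for all $t\ge s$.

For $t\ge s'$, inequality (3) gives $E_{K,t}\le3P\sigma(1-\gamma/2)^{t-s'}$. Since $r_k\ge1/2$, Lemma 1 also gives
$$
E_{k,t+1}\le r_kE_{k,t}\big(1+2\gamma P^3E_{K,t}\big).
$$
The product of the last factors over all $t\ge s'$ is at most $\exp(12P^4\sigma)\le2$. Thus, for every $t\ge s$,
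$$
\operatorname{dist}(v_{k,t},u_k)\le12P^2\sigma\,r_k^{\max\{t-s',0\}}\le\sqrt\sigma\,r_k^{\max\{t-s',0\}}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 1

We drop the index $t$. Changing the signs of both $v_j$ and $\xi_j$ affects none of the quantities in the lemma, so assume $u_j^\top v_j\ge0$. Let $w_j=v_j^\downarrow+v_j^\uparrow$. Then $v_j=u_j+w_j+O(\|w_j\|^2)$ and $\rho_j=\lambda_j+O(\lambda_1\|w_j\|^2)$. Hence
$$
S_k=\Sigma_k^\star-\sum_{j<k}\Big[\lambda_j(u_jw_j^\top+w_ju_j^\top)+O(\lambda_1\|w_j\|^2)\Big].
$$
Since $\|w_j\|\le\min\{1,2Pe_j\}$, the first claim follows. Using also $\|S_k\|\le K\lambda_1$, we obtain
$$
\lambda_k^{-1}S_k(v_k+\sigma_t\xi_k)=u_k+f^\downarrow+f^\uparrow+O\big(K\kappa(P^2E_k^2+\sigma_t)\big), \tag{4}
$$
where
$$
f^\downarrow=\frac{\Sigma v_k^\downarrow}{\lambda_k},\qquad f^\uparrow=-\sum_{j<k}\frac{\lambda_j}{\lambda_k}(u_k^\top v_j^\downarrow)\,u_j .
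$$
These vectors lie in $\operatorname{span}(u_i:i>k)$ and $\operatorname{span}(u_i:i<k)$ respectively. They satisfy
$$
\|f^\downarrow\|\le(1-\gamma_k)E_k,\qquad \|f^\uparrow\|\le K\kappa E_k\le(1-\gamma_k)PE_k .
$$

The vector $y=u_k+f^\downarrow+f^\uparrow$ has norm at least $1$. So $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|$ for every $x\ne0$. Thus $v_k^+$ differs from $y/\|y\|$ by at most twice the remainder in (4). The second claim follows from $K\kappa\le g\gamma P$.

Equation (4) also shows that $D_k>0$ when $E_k\le P^{-4}$, so the unperturbed rounds are well defined. $\blacksquare$

### A.3 Proof of Lemma 2

Write $M=M_k(t,n)$. Unrolling the update gives
$$
\prod_{i=t}^{t+n-1}D_{k,i}=\|M(v_{k,t}+\sigma\xi_{k,t})\|.
$$
The matrices $S_{k,i}$ depend only on workers $1,\dots,k-1$. Conditioning on all Haar matrices except $W_{k,t}$ therefore fixes $M$ and $v_{k,t}$, and leaves $\xi_{k,t}$ uniform.

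Let $w$ be a top right singular vector of $M$. The product is at least $\|M\|\,|w^\top v_{k,t}+\sigma w^\top\xi_{k,t}|$. For $d\ge3$ the density of $w^\top\xi_{k,t}$ is at most $\sqrt d/2$. So the absolute value is below $\sigma e^{-4\Lambda}$ with probability at most $\sqrt d\,e^{-4\Lambda}$.

There are at most $Ks^2\le Ke^{2\Lambda}$ triples $(k,t,n)$, and $K\sqrt d\,e^{-2\Lambda}\le\delta$. A union bound and $\sigma\ge e^{-\Lambda}$ finish the proof. $\blacksquare$

### A.4 Proof of Lemma 3

All times in this subsection lie in $[t_0,t_1]$. The algorithm is scale invariant, so assume $\lambda_{a+1}=1$. Then $\|\Sigma\|\le\kappa$, and $A:=\Sigma_{a+1}^\star$ satisfies $0\preceq A\preceq I$.

Renumber worker $a+j$ and eigenvector $u_{a+j}$ as $j$ and $u_j$. Put $\alpha_j=\lambda_{a+j}$, so that $1=\alpha_1>\dots>\alpha_m\ge1-\nu$. Let
$$
V_j=[v_1,\dots,v_j],\qquad \bar S_j=A-\sum_{i<j}\rho_iv_iv_i^\top .
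$$
The $\rho_i$ are still computed with $\Sigma$. The difference $S_j-\bar S_j$ comes only from earlier bands, so Lemma 1 gives
$$
\|S_j-\bar S_j\|=O(K\kappa P^2\sigma)\le P^3\sigma. \tag{5}
$$

For a frame $V=V_j$, let $U$ be the strictly upper triangular part of $V^\top V$, and put
$$
\Theta=\operatorname{diag}(\rho_1,\dots,\rho_j),\qquad D=\operatorname{diag}(D_1,\dots,D_j),\qquad N=\Theta U .
$$
Let $\Pi$ be the spectral projector of $A$ for $[0,1/2]$. Its range contains the eigenvectors of all earlier bands.

A *level* is a number $\mu\in[1/2,1]$ at distance at least $\omega$ from the spectrum of $A$. The distance condition excludes a set of measure at most $2d\omega$. For a level $\mu$, write $R=(A-\mu I)^{-1}$, so that $\|R\|\le1/\omega$. The frame $V$ *clears* $\mu$ if $V^\top RV\succeq I$.

**Definition 2.** A frame $V$ is *stable* at a given time if

- (S1) $\|U\|\le g$;
- (S2) $\|\Pi V\|\le\omega$;
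- (S3) $V$ clears every level $\mu\le\mu_0:=1-3\nu$.

The empty frame is stable and clears every level. We need five auxiliary lemmas.

**Lemma 4.** *Let $V=V_j$ be stable. Then:*

*(a) $V^\top(I-A)V=O(\nu)$, $(I-A)V=O(cg)$ and $\Theta=I+O(\nu)$.*

*(b) For $i\le\min\{j+1,m\}$ and $\|W\|\le1$, we have $\|\bar S_i\|\le1+O(g)$ and $\|S_i(I+\sigma W)-\bar S_i\|\le\zeta/\sqrt K$. Consequently*
$$
V^+D=AV-VN+Z,\qquad\|Z\|\le\zeta. \tag{6}
$$

*(c) $D=I+O(g^2)$, $U^+=O(cg)$ and $\|\Pi V^+\|\le\frac23\|\Pi V\|+2\zeta$.*

*Proof.* (a) Let $y$ be a unit vector in the range of $V$. Since $\|V^\top V-I\|\le2g$, we have $\|\Pi y\|\le2\omega$. If $\mu\in(0,1/2)$ is at distance at least $\omega$ from the spectrum, then
$$
y^\top(A-\mu I)^{-1}y\ge(1-4\omega^2)-4\omega^2/\omega>0 .
$$
By (S3), this form is also positive at every level $\mu\le\mu_0$. Fact 2 gives $y^\top Ay\ge\mu_0-2d\omega\ge1-4\nu$, which is the first claim. The second follows from $(I-A)^2\preceq I-A$ and $\sqrt\nu=cg$. For the third, note that $0\le\rho_i-v_i^\top Av_i\le\kappa\|\Pi v_i\|^2\le\nu$.

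(b) The matrix $\bar S_i$ is a difference of two positive semidefinite matrices of norm at most $1+O(g)$, which gives the first bound. By (5), $\|S_i\|\le2$, and the second norm is at most $(P^3+2)\sigma\le\zeta/\sqrt K$. Column $i$ of $AV-VN$ is $\bar S_iv_i$, so (6) follows.

(c) Rewrite (6) as $V^+D=V(I-N)-(I-A)V+Z$. In the Gram matrix, every term involving $(I-A)V$ or $Z$ is $O(\nu)$ by (a). Also $N=U+O(\nu)$. Therefore
$$
D\,V^{+\top}V^+D=(I-U)^\top(I+U+U^\top)(I-U)+O(\nu)=I+O(g^2).
$$
The diagonal entries give $D=I+O(g^2)$, and hence $V^{+\top}V^+=I+O(g^2)$. By Fact 1, $U^+=O(hg^2)=O(cg)$. Finally, (6) gives $\|\Pi V^+D\|\le(\frac12+2g)\|\Pi V\|+\zeta$, which implies the last claim. $\square$

Fix a level $\mu$ and a frame $V=V_j$. At time $t$, define the quadratic form
$$
Q_t(b,x)=(Vb+x)^\top R\,(Vb+x)-\|b\|^2,\qquad b\in\mathbb R^j,\ x\in\mathbb R^d .
$$
The frame clears $\mu$ exactly when $Q_t(b,0)\ge0$ for all $b$. The next lemma holds whether or not it does.

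**Lemma 5 (Resolvent inequality).** *Let $V=V_j$ be stable at time $t$, and let $\mu$ be any level. For all $b,x,x'$ with $\|x'-\bar S_{j+1}x\|\le\zeta\|x\|$,*
$$
Q_{t+1}(Db,x')\ \ge\ Q_t\big(\mu b-Nb-\Theta V^\top x,\ \mu x\big)+\|x'\|^2+\tfrac14\big(\|b\|^2+\|x\|^2\big).
$$

*Proof.* By homogeneity, assume $\|b\|^2+\|x\|^2=1$. Put $y=Vb+x$, $z=V^\top x$ and $p=Nb+\Theta z$. By (6),
$$
V^+Db+x'=Ay-Vp+O(\zeta)=(A-\mu I)y+(\mu y-Vp)+O(\zeta).
$$
Also $\mu y-Vp=V(\mu b-p)+\mu x$. Expanding the form with $R(A-\mu I)=I$ gives
$$
\begin{aligned}
Q_{t+1}(Db,x')-Q_t(\mu b-p,\mu x)
={}&y^\top(A+\mu I)y-2y^\top Vp\\
&+\|\mu b-p\|^2-\|Db\|^2+O(\zeta/\omega).
\end{aligned}
$$
By Lemma 4, up to errors $O(g)$ we have $V^\top V=I$, $AV=V$, $D=I$ and $p=z$. Since $\zeta/\omega\le g$, the right side equals, up to $O(g)$,
$$
(1+\mu)(\|b\|^2+2b^\top z)+x^\top(A+\mu I)x-2(b+z)^\top z+\|\mu b-z\|^2-\|b\|^2 .
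$$
The terms in $b^\top z$ cancel, leaving
$$
(\mu+\mu^2)\|b\|^2+\mu\|x\|^2+\big(x^\top Ax-\|z\|^2\big).
$$
The first two terms sum to at least $1/2$. For the last, $A^2\preceq A$ gives
$$
\|x'\|^2=\|Ax-Vz\|^2+O(g)=\|Ax\|^2-\|z\|^2+O(g)\le x^\top Ax-\|z\|^2+O(g). \tag{7}
$$
The difference of the two forms is thus at least $\|x'\|^2+\frac12-O(g)\ge\|x'\|^2+\frac14$. $\square$

We record two consequences. First, (7) with $b=0$ and $x'=\bar S_{j+1}x$ shows that a stable $V_j$ satisfies
$$
\bar S_{j+1}\succeq-O(g)I. \tag{8}
$$
Second, take $x=x'=0$ in Lemma 5. If a stable frame clears $\mu$ at time $t$, then
$$
Q_{t+1}(b,0)\ge\tfrac14\|D^{-1}b\|^2\ge\tfrac15\|b\|^2. \tag{9}
$$
Together with Lemma 4(c), this proves that *a stable frame remains stable and keeps every level it has cleared.*

**Lemma 6 (Growth).** *If $j\le m$ and $V_{j-1}$ is stable at time $t$, then for $n\ge1$,*
$$
\prod_{i=t}^{t+n-1}D_{j,i}\ge e^{-6\Lambda}(\alpha_j-3d\omega)^n .
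$$

*Proof.* Choose a level $\mu\in[\alpha_j-3d\omega,\alpha_j)$, and use the forms $Q$ of $V=V_{j-1}$. Given $x_0$, set $x_l=\mu^{-l}M_j(t,l)x_0$ for $1\le l\le n$. Define $b_n=0$ and, backward in time,
$$
b_l=(\mu I-N)D^{-1}b_{l+1}-\mu^{-1}\Theta V^\top x_l ,
$$
with the matrices taken at time $t+l$.

The vector $b_0\in\mathbb R^{j-1}$ is a linear function of $x_0$. So there is a unit vector $x_0\in\operatorname{span}(u_1,\dots,u_j)$ with $b_0=0$. For this choice $Q_t(b_0,x_0)=x_0^\top Rx_0>0$, since $\mu<\alpha_j$.

By Lemma 4(b), Lemma 5 applies to $(b,x,x')=(D^{-1}b_{l+1},\,x_l/\mu,\,x_{l+1})$. It gives
$$
Q_{t+l+1}(b_{l+1},x_{l+1})\ge Q_{t+l}(b_l,x_l)+\tfrac14\|x_l\|^2 .
$$
Summing, $\|x_n\|^2/\omega\ge Q_{t+n}(0,x_n)\ge1/4$. Thus $\|M_j(t,n)\|\ge\frac12\sqrt\omega\,\mu^n\ge e^{-\Lambda}\mu^n$, and Lemma 2 completes the proof. $\square$

**Lemma 7 (Passing on a level).** *Let $j\le m$, and suppose $V_{j-1}$ is stable and clears $\mu$ at time $t-1$. If $\prod_{i=t}^{t+n-1}D_{j,i}\ge e^\Lambda\mu^n$, then $V_j$ clears $\mu$ at time $t+n$.*

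*Proof.* Use the forms $Q$ of $V_{j-1}$, and let $q_i=\inf_bQ_i(b,v_{j,i})$. By (9), for $i\ge t$,
$$
q_i\ge\inf_b\Big(\frac{\|b\|^2}5-\frac{4\|b\|}\omega-\frac1\omega\Big)\ge-\frac{21}{\omega^2}.
$$
Apply Lemma 5 with $x=v_{j,i}$ and $x'=D_{j,i}v_{j,i+1}$, and take the infimum over $b$. Since $D_{j,i}\le2$ by Lemma 4(b),
$$
D_{j,i}^2\,q_{i+1}\ge\mu^2q_i+D_{j,i}^2+\tfrac14\ge\mu^2q_i+\tfrac{17}{16}D_{j,i}^2 .
$$
With $\pi_l=\mu^{-l}\prod_{i=t}^{t+l-1}D_{j,i}$, this reads
$$
\pi_{l+1}^2\big(q_{t+l+1}-\tfrac{17}{16}\big)\ge\pi_l^2q_{t+l}.
$$
So $\pi_l^2q_{t+l}$ is nondecreasing, and
$$
q_{t+n}\ge\frac{17}{16}-\frac{21}{\omega^2\pi_n^2}\ge1 .
$$
Hence $Q_{t+n}(b,\tau v_{j,t+n})\ge\tau^2$ for all $b$ and $\tau$, with the case $\tau=0$ covered by (9). This is the inequality $V_j^\top RV_j\succeq I$. $\square$

**Lemma 8 (Adding a worker).** *If $j\le m$ and $V_{j-1}$ is stable, then $V_j$ is stable $O(\Lambda/\nu)$ rounds later.*

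*Proof.* Write $V=V_{j-1}$. Wait at least one and at most $O(\Lambda)$ rounds, until a time $t$ from which Lemma 4(c) gives
$$
U=O(cg),\qquad \Pi V=O(\zeta).
$$
Let $\pi_l=\mu_0^{-l}\prod_{i=t}^{t+l-1}D_{j,i}$. By Lemma 6, $\pi_l\ge e^{-6\Lambda}(1+\nu)^l$. Let $n$ be the first index with $\pi_n\ge e^\Lambda$. Then $1\le n=O(\Lambda/\nu)$, and $\pi_l\le\pi_n$ for all $l\le n$. We check that $V_j$ is stable at time $t+n$.

*(S3).* Lemma 7 applies to every level $\mu\le\mu_0$.

*(S2).* By Lemma 4(b), $D_j\|\Pi v_j^+\|\le\frac12\|\Pi v_j\|+O(\zeta)$ at each time from $t$ on. Thus
$$
\pi_{l+1}\|\Pi v_{j,t+l+1}\|\le\tfrac23\pi_l\|\Pi v_{j,t+l}\|+O(\zeta)\pi_l .
$$
Unrolling and using $\pi_l\le\pi_n$ gives $\|\Pi v_{j,t+n}\|\le e^{-\Lambda}+O(\zeta)$. Hence $\|\Pi V_j\|=O(\zeta)\le\omega$.

*(S1).* Consider the step from time $t+n-1$. There $D_j=\mu_0\pi_n/\pi_{n-1}\ge1/2$. Lemma 4 and $U=O(cg)$ give
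$$
V^+=V+O(cg),\qquad \bar S_jV=-(I-A)V+V(I-\Theta V^\top V)=O(cg).
$$
Therefore
$$
\|V^{+\top}v_j^+\|\le2\|\bar S_jV^+\|+O(\zeta)=O(cg).
$$
This vector is the new column of the strictly upper triangular part of the Gram matrix. That part thus has norm $O(cg)\le g$. $\square$

We now prove Lemma 3 in three steps.

**Step 1: the band becomes stable.** Apply Lemma 8 for $j=1,\dots,m$. After $O(m\Lambda/\nu)$ rounds, all of $V_1,\dots,V_m$ are stable.

**Step 2: each frame clears its own level.** For $1\le k\le m$, put $\mu_k=\max\{\alpha_{k+1},1/2\}+\omega$. We have $\alpha_i-\max\{\alpha_{i+1},1/2\}\ge0.9\gamma_I$ for $i\le m$. Hence $\mu_k$ is a level, and
$$
\alpha_j-\mu_k\ge0.8(k-j+1)\gamma_I\ge6d\omega\qquad(j\le k).
$$
In particular $(\alpha_j-3d\omega)/\mu_k\ge1+(\alpha_j-\mu_k)/2$. By Lemmas 6 and 7, once $V_{j-1}$ clears $\mu_k$, the frame $V_j$ clears it within $O(\Lambda/(\alpha_j-\mu_k))$ rounds. Starting from the empty frame, $V_k$ clears $\mu_k$ within
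$$
\sum_{j\le k}O\Big(\frac{\Lambda}{(k-j+1)\gamma_I}\Big)=O\Big(\frac{h\Lambda}{\gamma_I}\Big)
$$
rounds. For every $k$, this count starts at the end of Step 1. So after $O(h\Lambda/\gamma_I)$ rounds in total, (9) gives
$$
V_k^\top(A-\mu_kI)^{-1}V_k\succeq\tfrac65I\qquad\text{for all }k\le m\text{ and all later times.} \tag{10}
$$

**Step 3: all workers converge together.** Fix $k\le m$ and a time at which (10) holds. Put $\epsilon=2\sqrt{K\omega/\gamma}$. Then $\zeta\le\epsilon$ and $\epsilon/\gamma^{3/2}\le2g^2P^{-4}$.

First, $u_k$ is nearly an eigenvector of $\bar S_k$. For $i<k$, apply (10) at $\mu_{k-1}=\alpha_k+\omega$ to get
$$
0\le v_i^\top(A-\mu_{k-1}I)^{-1}v_i\le\frac2\gamma-\frac{(u_k^\top v_i)^2}{\omega}.
$$
It follows that
$$
\|\bar S_ku_k-\alpha_ku_k\|\le(1+O(g))\|V_{k-1}^\top u_k\|\le\epsilon. \tag{11}
$$

Second, apply Fact 3 in two ways to
$$
\begin{pmatrix}A-\mu_kI&V_k\\V_k^\top&\Theta^{-1}\end{pmatrix}.
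$$
Each diagonal block is invertible and has exactly $k$ positive eigenvalues. The Schur complement of the first block is negative semidefinite, by (10) and Lemma 4(a). Hence so is the Schur complement of the second:
$$
\bar S_k-\rho_kv_kv_k^\top\preceq\mu_kI .
$$
By interlacing, the second largest eigenvalue of $\bar S_k$ is at most $\mu_k$. Testing the same inequality on $u_k$ and using (11) gives
$$
(u_k^\top v_k)^2\ge\frac{\alpha_k-\mu_k-\epsilon}{\rho_k}\ge\frac\gamma2. \tag{12}
$$

Now let $J=I-u_ku_k^\top$ and $\widehat S=\alpha_ku_ku_k^\top+J\bar S_kJ$. By (11), $\|\widehat S-\bar S_k\|\le2\epsilon$. By Weyl's inequality, the second largest eigenvalue of $\widehat S$ is at most $\mu_k+2\epsilon<\alpha_k$. By (8), its smallest eigenvalue is at least $-O(g)$. Thus $\|J\bar S_kJ\|\le\mu_k+2\epsilon$. Lemma 4(b) also gives $\|D_kv_k^+-\widehat Sv_k\|\le3\epsilon$.

Let $\tau=\|Jv_k\|/|u_k^\top v_k|$. By (12), $\tau\le\sqrt{2/\gamma}$ and
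$$
\tau^+\le\frac{(\mu_k+2\epsilon)\tau+3\epsilon\sqrt{2/\gamma}}{\alpha_k-3\epsilon\sqrt{2/\gamma}}\le\Big(1-\frac{\gamma_I}2\Big)\tau+O\Big(\frac{\epsilon}{\sqrt\gamma}\Big).
$$
This holds for every $k\le m$ in every round after Step 2. After $O(\Lambda/\gamma_I)$ further rounds, every worker in the band has $\tau=O(\epsilon/\gamma^{3/2})\le P^{-4}$.

A worker's error $e_k$ is at most its $\tau$, and the earlier bands have error at most $3P\sigma\le P^{-4}$. In the original numbering, $E_{a+m,t}\le P^{-4}$. The three steps took $O(\Lambda(m/\nu+h/\gamma_I))$ rounds, which determines $C_1$ and proves Lemma 3. $\blacksquare$
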